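# Limits of mixing: Lower bounds for the *n*-mixing set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanjeevi and Kianfar [Discrete Optimization 9 (2012) 216–235] introduced the mixed $n$-step MIR inequalities and showed that they yield facets of the $n$-mixing set. For $n=1$ these inequalities describe the convex hull. We prove that already for $n=2$ they do not approximate it within any factor, and neither do several much larger families. For every even $m$ we construct 2-mixing sets with $m$ rows, satisfying the 2-step MIR conditions, on which one round of the following cuts together closes an arbitrarily small fraction of the integrality gap: all inequalities valid for $m-1$ rows, all $(m-2)$-branch split cuts, and all mixed $\nu$-step MIR and $\nu$-step cycle inequalities with $\nu\le m-1$, for arbitrary aggregations and parameters. For divisible coefficients and $n\ge2$, we determine exactly how many rows a worst-case guarantee requires. The convex hulls of the relaxations with at most $2n-1$ rows always close at least $1/(18n)$ of the gap. Those with at most $2n-2$ rows can close an arbitrarily small fraction, even together with the mixed $n$-step MIR inequalities of the set.

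*Keywords:* Mixed $n$-step MIR; Mixing; Cutting planes; Integrality gap; Divisible coefficients

## 1. Introduction

A family of facets can be judged by the fraction of the integrality gap that it is guaranteed to close. We study this fraction for the *$n$-mixing set*

$$Q^{m,n}=\Big\{(y^1,\dots,y^m,v)\in(\mathbb Z\times\mathbb Z_+^{n-1})^m\times\mathbb R_+:\ \sum_{j=1}^n\alpha_jy^i_j+v\ge\beta_i,\ i=1,\dots,m\Big\},$$

where $\alpha_j>0$ and $\beta_i\in\mathbb R$. Günlük and Pochet [1] described the convex hull of $Q^{m,1}$ by mixing mixed integer rounding (MIR) inequalities. Sanjeevi and Kianfar [2] mixed the $n$-step MIR inequalities of [3] and obtained facets for $Q^{m,n}$ under the $n$-step MIR conditions. In their experiments on two-module lot-sizing, mixing only two rows at a time closed about 89% of the gap on average. Bansal and Kianfar [4] extended these cuts to the $n$-step cycle inequalities, building on Van Vyve's continuous mixing set [5]. Dash and Günlük [6] defined a mixing closure for general mixed integer sets. These works do not bound the distance between the cuts and $conv(Q^{m,n})$ for $n\ge2$.

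A separate line of work, which follows Goemans [7], compares cuts in the worst case. Basu, Bonami, Cornuéjols and Margot [8] showed that split cuts can be arbitrarily weak for two-row corner relaxations. Andersen, Wagner and Weismantel [9] and Averkov, Basu and Paat [10] obtained results of this kind in higher dimension. Their examples choose the columns of the constraint matrix freely. This is not possible for $Q^{m,2}$, whose matrix is determined, up to scaling, by $m$ and the single number $\alpha_1/\alpha_2$.

In this paper, we first give a criterion under which one point satisfies all inequalities obtained by mixing, however many inequalities are mixed (Section 3). We then apply it to $Q^{m,2}$ for every even $m$ (Section 4). An arbitrarily small fraction of the gap may be closed even if we know the convex hull of every $m-1$ rows, add all $(m-2)$-branch split cuts, and mix these inequalities. Thus neither a bounded number of rows nor a bounded number of MIR steps gives a guarantee for two coefficients.

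Next, we consider divisible coefficients, $\alpha_n|\alpha_{n-1}|\cdots|\alpha_1$, for which the validity conditions of [2] hold automatically (Section 5). For $n\ge2$ there is a sharp threshold. Relaxations with $2n-1$ rows close at least $1/(18n)$ of the gap for all $m$ and all data, while $2n-2$ rows give no guarantee. In particular, the mixed 2-step MIR inequalities can be arbitrarily weak for a divisible set with three rows.

All lower bounds concern a single round of the cuts in question. Section 2 makes this precise.

## 2. Necessary background

Write $Q=Q^{m,n}$, let $P$ be its linear relaxation, and write points as $x=(y,v)$. The slack of row $i$ is $w_i=v+\alpha\cdot y^i-\beta_i$. Let $\rho(x)$ be the vector of the $mn+1$ *slack coordinates* $v$, $w_i$ and $y^i_j$ ($j\ge2$). The map $\rho$ is an affine bijection, and $P=\{x:\rho(x)\ge0\}$.

Up to a constant, every linear objective bounded below on $P$ therefore has the form $c(x)=c\cdot\rho(x)$ with $c\ge0$. Its minimum over $P$ is zero. If $\inf_Qc>0$ and $Q\subseteq P'\subseteq P$, the *fraction of the gap closed* by $P'$ is $\inf_{P'}c\,/\inf_Qc$. This is the measure reported in [2].

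We use two families of relaxations.

* For $I\subseteq\{1,\dots,m\}$, let $Q_I$ be obtained from $Q$ by deleting the rows outside $I$ and all restrictions on their variables $y^i$. Put $\mathcal R_k=\{Q_I:|I|\le k\}$ and $C_k=\bigcap_{|I|\le k}conv(Q_I)$.
* Let $\mathcal L_\ell$ consist of the sets $\{x\in P:\Pi y\in\mathbb Z^\ell\}$, where $\Pi$ is an integer matrix with $\ell$ rows [11]. Every $\ell$-branch split cut [12] is valid for a member of $\mathcal L_\ell$.

Suppose $\alpha$ is integral. Adding $\alpha_1$ to one slack coordinate, with the others fixed, maps $Q_I$ into itself. Hence

$$x\in conv(Q_I),\ \ \rho(x')\ge\rho(x)\quad\Longrightarrow\quad x'\in conv(Q_I).\tag{1}$$

In particular, an affine function that is nonnegative on $Q$ has nonnegative coefficients in the slack coordinates.

We now recall the cuts of [2]. We write $\nu$ for the number of steps, since it may differ from $n$. Given $\gamma_1,\dots,\gamma_\nu>0$ and $b\in\mathbb R$, put $b^{(0)}=b$, $b^{(j)}=b^{(j-1)}-\gamma_j\lfloor b^{(j-1)}/\gamma_j\rfloor$ and $\kappa_j=\lceil b^{(j-1)}/\gamma_j\rceil$. The *$\nu$-step MIR conditions*, including the usual nontriviality assumption, are

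$$\kappa_j\gamma_j\le\gamma_{j-1}\ \ (2\le j\le\nu),\qquad b^{(j)}>0\ \ (1\le j\le\nu).\tag{2}$$

For $Y\in\mathbb R^\nu$ put $\phi_0=1$ and $\phi_j=\kappa_j\phi_{j-1}-Y_j$. Then $\phi_\nu$ is the mixing function of [2]. The following is [2, Lemma 1], with the required integrality made explicit.

**Lemma 1.** *Assume (2). Let $V\ge0$, $Y_2,\dots,Y_\nu\ge0$ and $V+\gamma\cdot Y\ge b$. If $Y_1,\dots,Y_{\nu-1}$ are integers, then*

$$V+\gamma_\nu(1-\phi_\nu)\ge b^{(\nu)}.\tag{3}$$

**Proof.** See Appendix. □

Call an affine function of $x$ *integral* if it depends only on $y$ and its coefficients and constant term are integers. The next definition extends the mixing closure of [6].

**Definition 2.** Let $\mathcal R$ be a family of sets containing $Q$. A *mixing system* consists of affine functions $s,r_1,\dots,r_k$, integral affine functions $z_1,\dots,z_k$, and numbers $b_1,\dots,b_k$, where $k\ge0$ is arbitrary. Put $r_0=z_0=b_0=0$ and

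$$\sigma_h=s+r_h+z_h-b_h,\qquad h=0,\dots,k.$$

The system is *based on $\mathcal R$* if, for all $g,h\in\{0,\dots,k\}$, there is a member of $\mathcal R$ on which both $r_g\ge0$ and $\sigma_h\ge0$ hold. The set $M(\mathcal R)$ consists of the points $x\in P$ such that, for every system based on $\mathcal R$, the vector $(s(x),r(x),z(x))$ lies in the convex hull of the continuous mixing set

$$X_b=\{(s,r,z)\in\mathbb R_+\times\mathbb R_+^k\times\mathbb Z^k:\ s+r_h+z_h\ge b_h,\ h=1,\dots,k\}.$$

**Remark 1** (*Cuts covered*).

(a) Taking $k=0$ shows that every inequality valid for a member of $\mathcal R$ is valid for $M(\mathcal R)$.

(b) The type I and type II mixed $n$-step MIR inequalities for $Q$ are the mixing inequalities of [1] applied to (3), written for the individual rows. They are therefore valid for $M(\mathcal R_1)$.

(c) Let $V,V_h$ be affine functions and $Y^h_j$ integral affine functions such that

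$$V\ge0,\qquad V_h\ge0,\qquad Y^h_j\ge0\ \ (j\ge2),\qquad V+V_h+\gamma\cdot Y^h\ge d_h\tag{4}$$

hold on $P$, where each pair $(\gamma,d_h)$ satisfies (2). Take $s=V/\gamma_\nu$, $r_h=V_h/\gamma_\nu$, $z_h=1-\phi^h_\nu$ and $b_h=d_h^{(\nu)}/\gamma_\nu$. By Lemma 1 this system is based on $\mathcal L_{\nu-1}$. Its mixing inequalities (when all $V_h=0$) are the mixed $\nu$-step MIR inequalities for (4), and its cycle inequalities are the $\nu$-step cycle inequalities of [4]. Both are thus valid for $M(\mathcal L_{\nu-1})$, for any aggregation, parameters and number of rows. The general-purpose cuts of [2, Section 5] arise from substitutions of the form (4). □

## 3. A point that survives mixing

Our lower bounds start from a finite set of cheap points that have integral $y$ but are infeasible. The following lemma turns such a set into a cheap point of $M(\mathcal R)$.

**Lemma 3.** *Let $\alpha$ be integral. Let $F$ be a nonempty finite set of points with integral $y$, and let $\bar\rho$ satisfy $|\rho(x)|\le\bar\rho$ componentwise for all $x\in F$. If every member of $\mathcal R$ meets $conv(F)$, then the point $x^*$ with $\rho(x^*)=9\bar\rho$ belongs to $M(\mathcal R)$.*

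**Proof.** Clearly $x^*\in P$. Fix a system based on $\mathcal R$, and let $f$ be one of its functions $r_h,\sigma_h$. By (1), $f=f_0+a\cdot\rho$ with $a\ge0$. Put $\|f\|=a\cdot\bar\rho$. Then $f$ varies by at most $2\|f\|$ on $conv(F)$, and

$$f(x^*)\ge f(x)+8\|f\|\qquad\text{for all }x\in conv(F).\tag{5}$$

Since $f$ is nonnegative somewhere on $conv(F)$, we get $f(x^*)\ge8\|f\|\ge0$. Write $r_h^*$ and $\sigma_h^*$ for the values at $x^*$.

Call an index $h$ *flat* if $\|r_h\|<1/8$ and $\|\sigma_h\|<1/8$. If $g$ and $h$ are flat, then

$$z_g-z_h=(\sigma_g-r_g)-(\sigma_h-r_h)+b_g-b_h$$

varies by less than 1 on $F$. It is integer-valued there, so it is constant on $conv(F)$.

Fix $x^0\in F$ and put $a_h=b_h-z_h(x^0)$. For flat $g,h$, we have on all of $conv(F)$

$$a_h-a_g=\sigma_g+r_h-(r_g+\sigma_h).$$

Evaluate this at a point of $conv(F)$ where $r_g\ge0$ and $\sigma_h\ge0$. By (5), $a_h-a_g\le\sigma_g^*+r_h^*$. So the intervals $[a_h-r_h^*,\,a_h+\sigma_h^*]$ of the flat indices meet pairwise, and hence have a common point $\theta$. If there is no flat index, take any $\theta$.

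For every other index, $r_h^*+\sigma_h^*\ge1$. Therefore

$$\theta\in[b_h-r_h^*,\ b_h+\sigma_h^*]+\mathbb Z\qquad\text{for all }h=0,\dots,k.\tag{6}$$

Using $h=0$, shift $\theta$ by an integer so that $0\le\theta\le s(x^*)$. For $h\ge1$ choose an integer $\hat z_h$ with $\theta+\hat z_h-b_h\in[-r_h^*,\sigma_h^*]$, and put $\hat r_h=\max\{0,b_h-\theta-\hat z_h\}$. Then $(\theta,\hat r,\hat z)\in X_b$, and its values of $s,r_h,\sigma_h$ are at most those at $x^*$.

In the coordinates $(s,r_1,\dots,r_k,\sigma_1,\dots,\sigma_k)$, the set $X_b$ is closed under adding unit vectors. Its convex hull is thus closed under adding nonnegative vectors, and so contains the image of $x^*$. □

## 4. A lower bound for the 2-mixing set

We use the continued fraction of $\alpha_1/\alpha_2$ to place a hidden integer variable between each two consecutive rows. For cheap points, the sign constraints then form a chain of implications that ends in a contradiction. Every row is needed to complete the chain.

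**Definition 4.** Let $m\ge2$ be even and let $N\ge40$ be an integer. Define

$$u_{-1}=0,\quad u_0=1,\quad u_{e+1}=Nu_e-u_{e-1},\qquad \alpha=(u_{m+1},u_m).$$

Let $\pi_i=\lfloor u_{i-2}/2\rfloor$ for odd $i$ with $3\le i\le m-1$, let $\pi_m=\lfloor u_{m-1}/2\rfloor$, and let $\pi_i=0$ for all other $i$. Put $q_i=\pi_{m+1-i}-\frac12$ and

$$\beta_i=\sum_{e=1}^{i-1}u_{m-e}-\alpha_2p_i+q_i,\qquad i=1,\dots,m,\tag{7}$$

where $p_i\in\{\pi_i,\pi_i-1\}$ is chosen so that $(\alpha,\beta_i)$ satisfies (2). The objective is

$$c(x)=\sum_{i=1}^m\Big(\frac{y_2^i}{u_{i-1}}+\frac{w_i}{u_{m-i}}\Big).\tag{8}$$

Note that $u_{e+1}\ge(N-1)u_e$ and $u_0+\dots+u_e\le2u_e$ for $e\ge0$.

A suitable $p_i$ always exists. The remainders of $\beta_i$ are positive because $\beta_i\notin\mathbb Z$. The other condition fails only if $\beta_i\bmod\alpha_1$ lies in $(\alpha_2\lfloor\alpha_1/\alpha_2\rfloor,\alpha_1)$, an interval shorter than $\alpha_2$. The two candidates for $\beta_i$ differ by $\alpha_2\le\alpha_1/2$, so they cannot both fail.

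Define $g_{-1}=(1,0)$, $g_0=(0,1)$ and $g_{e+1}=Ng_e-g_{e-1}$. By induction, consecutive vectors form a basis of $\mathbb Z^2$, and

$$(g_e)_2=u_e,\qquad \alpha\cdot g_e=u_{m-e}\qquad(-1\le e\le m+1).\tag{9}$$

For $t\in[0,1]^{m-1}$, let $\Psi(t)$ be the point with

$$y^i=\sum_{e=1}^{i-1}t_eg_e-(0,p_i),\qquad v=\sum_{e=1}^{m-1}(1-t_e)u_{m-e}\ge0.$$

By (7) and (9), its other slack coordinates are

$$y^i_2=\sum_{e=1}^{i-1}t_eu_e-p_i,\qquad w_i=\sum_{e=i}^{m-1}(1-t_e)u_{m-e}-q_i.\tag{10}$$

Let $F=\Psi(\{0,1\}^{m-1})$. Its points have integral $y$.

**Lemma 5.** *Every member of $\mathcal R_{m-1}\cup\mathcal L_{m-2}$ meets $conv(F)$.*

**Proof.** By (10), each condition $(\Gamma_j)$ below implies $y_2^i\ge0$ and $w_i\ge0$ for the indicated row $i$. Every row occurs exactly once.

| $j$ | Condition $(\Gamma_j)$ | Row $i$ |
|---|---|---|
| $1$ | $t_1\le\frac12$ | $1$ |
| even, $j<m$ | $\max\{t_{j-1},t_j\}\ge\frac12$ | $j+1$ |
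| odd, $j>1$ | $\min\{t_{j-1},t_j\}\le\frac12$ | $j-1$ |
| $m$ | $t_{m-1}\ge\frac12$ | $m$ |

For $1\le j\le m$, let $t^j$ agree with $(0,1,0,\dots,1,0)$ in the coordinates $e<j$, and with $(1,0,1,\dots,0,1)$ in the coordinates $e\ge j$. Then $t^j$ satisfies every condition except $(\Gamma_j)$. Hence every $Q_I$ with $|I|\le m-1$ contains some $\Psi(t^j)$.

Now let $\Pi$ be an integer matrix with $m-2$ rows. At $\Psi(t)$ we have $\Pi y=At+a$, where $A$ and $a$ are integral. Since $A$ has $m-1$ columns, they are dependent modulo 2. So the columns in some nonempty set $J$ sum to an even vector.

Choose $j\in J$, and obtain $t$ from $t^j$ by setting the coordinates in $J$ to $\frac12$. Then $At+a$ is integral. The change preserves every satisfied condition and repairs $(\Gamma_j)$, so $\Psi(t)\in P\cap conv(F)$. □

Half-integral points are a classical tool for cutting-plane lower bounds [13]. For their use with parity against several integer forms, see [11,14].

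**Lemma 6.** *For the set in Definition 4, $c(x)\ge N/5$ for every $x\in Q^{m,2}$.*

**Proof.** See Appendix. □

**Theorem 7.** *Let $m\ge2$ be even and $N\ge40$. The set $Q^{m,2}$ of Definition 4 satisfies the 2-step MIR conditions in every row. For the objective (8), $M(\mathcal R_{m-1}\cup\mathcal L_{m-2})$ closes at most a fraction $180m/N$ of the gap.*

**Proof.** By (10), the points of $F$ satisfy $|y_2^i|\le2u_{i-1}$ and $|w_i|\le2u_{m-i}$. They also satisfy $|v|\le2u_{m-1}$. Let $\bar\rho$ consist of these bounds, so that $c\cdot\bar\rho=4m$. By Lemmas 3 and 5, $M(\mathcal R_{m-1}\cup\mathcal L_{m-2})$ contains a point of cost $36m$. Lemma 6 completes the proof. □

**Remark 2.** By Remark 1, the bound applies simultaneously to all inequalities valid for $m-1$ rows, all $(m-2)$-branch split cuts, the mixed 2-step MIR inequalities of the set, and all mixed $\nu$-step MIR and $\nu$-step cycle inequalities with $\nu\le m-1$. The data have $O(m\log N)$ bits each. For $m\ge6$ and $N=2^m$, the input has polynomial length and the fraction closed is exponentially small in $m$. □

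## 5. Divisible coefficients

In this section $n\ge2$ and $\alpha_n|\cdots|\alpha_1$. Remainders are taken with respect to $\alpha$, so $b^{(j)}=b\bmod\alpha_j$ for $j\ge1$.

### 5.1. Relaxations with $2n-2$ rows

Let $N\ge10$ be an integer, $\alpha_j=N^{n+1-j}$ and $u^*=\alpha_2+\dots+\alpha_n$. We substitute $u=\alpha_1+\frac12-v$. A row with right-hand side $\beta=\alpha_1+\frac12-\theta$ then reads

$$\alpha\cdot y-w=u-\theta.\tag{11}$$

Put

$$a_j=2\alpha_{j+2}\ \ (1\le j\le n-2),\qquad a_{n-1}=\alpha_n,$$
$$b_1=u^*-1,\qquad b_j=2\alpha_{j+1}-1\ \ (2\le j\le n-1).$$

We take the following $2n-1$ rows. Each has its own variables $y,w$, and the objective $c$ is the sum of the row costs.

| Row | $\theta$ | Cost |
|---|---|---|
| $A_j$, $1\le j\le n-1$ | $a_j$ | $w+\sum_{l>j}\alpha_ly_l/\alpha_{j+1}$ |
| $B_j$, $1\le j\le n-1$ | $b_j$ | $w/\alpha_{j+1}+N\sum_{l>j}y_l$ |
| $D$ | $0$ | $Nw$ |

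Every row satisfies (2), because $\alpha$ is divisible and integral and $\beta\notin\mathbb Z$.

**Theorem 8.** *For this divisible set $Q^{2n-1,n}$ and this objective, $C_{2n-2}\cap M(\mathcal R_{2n-3})$ closes at most a fraction $720n/N$ of the gap. In particular, the bound holds for $C_{2n-2}$ together with all type I and type II mixed $n$-step MIR inequalities of the set.*

**Proof.** We first show that $c\ge N/10$ on $Q$. Suppose that a point of $Q$ costs less. The slack of row $D$ is then some $\delta<1/10$, and $U=u+\delta$ is a multiple of $\alpha_n=N$.

In row $A_j$, we have $N|a_j$, so $w\equiv\delta\pmod N$. As $0\le w<N/10$, this gives $w=\delta$. Thus $U\equiv a_j+\sum_{l>j}\alpha_ly_l\pmod{\alpha_j}$. The sum is less than $\alpha_j/10$, and $a_j\le\alpha_j/10$. Hence

$$a_j\le U^{(j)}<\alpha_j/5.$$

In row $B_j$, we have $y_l=0$ for $l>j$, so $w\equiv b_j+\delta-U^{(j)}\pmod{\alpha_j}$. Both sides have absolute value less than $\alpha_j/5$, so they are equal. Since $w\ge0$ and $b_j,U^{(j)}$ are integers, $U^{(j)}\le b_j$.

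For $j\le n-2$ it follows that $U^{(j)}\ge a_j>b_{j+1}\ge U^{(j+1)}$. The two remainders are congruent modulo $\alpha_{j+1}$, so $U^{(j)}\ge\alpha_{j+1}+U^{(j+1)}$. Together with $U^{(n-1)}\ge\alpha_n$, this gives $U^{(1)}\ge u^*>b_1$, a contradiction.

We now construct a cheap point of the relaxation. For $t_2,\dots,t_n\in\{0,1,2\}$ let $u=\sum_lt_l\alpha_l$. Then $v>0$ and $0\le u^{(j)}<3\alpha_{j+1}$ for $j<n$. Define integral $y$ as follows, with all unspecified entries zero:

* in rows $A_j$ and $B_j$, put $y_j=(u-u^{(j)})/\alpha_j$;
* in row $A_j$, also put $y_n=(u^{(j)}-a_j)/\alpha_n$;
* in row $D$, put $y_n=u/\alpha_n$.

Let $F$ be the set of these points. By (11), $w=0$ in rows $A_j$ and $D$, and $w=b_j-u^{(j)}$ in row $B_j$. So the restrictions of row $D$ always hold, those of $A_j$ hold if $u^{(j)}\ge a_j$, and those of $B_j$ hold if $u^{(j)}\le b_j$. In particular, $A_j$ holds if $t_{j+1}\ge1$, $B_1$ holds if $u<u^*$, and $B_j$ with $j\ge2$ holds if $t_{j+1}\le1$.

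Taking unspecified digits equal to 1, we obtain three kinds of points:

* $t=(1,\dots,1)$ satisfies all rows other than $B_1$;
* $t_{j+1}=0$ satisfies all rows other than $A_j$;
* $t_j=0$, $t_{j+1}=2$, where $2\le j\le n-1$, satisfies all rows other than $B_j$. Here $A_{j-1}$ holds because $u^{(j-1)}\ge2\alpha_{j+1}=a_{j-1}$.

Thus $Q_I$ meets $F$ whenever $I$ omits a row other than $D$. This includes every $I$ with $|I|\le2n-3$.

Let $\bar\rho$ be the componentwise maximum of $|\rho|$ over $F$, increased by 1 in the coordinate $v$ and in the coordinates $w$ of all rows other than $D$. Each row $A_j$ or $B_j$ contributes at most 4 to $c\cdot\bar\rho$, and row $D$ contributes 0. By Lemma 3, the point $x^*$ with $\rho(x^*)=9\bar\rho$ lies in $M(\mathcal R_{2n-3})$, and $c(x^*)\le72n$.

By (1), $x^*\in conv(Q_I)$ whenever $Q_I$ meets $F$. It remains to treat the set $I$ of all rows except $D$. Take the point with $t=(1,\dots,1)$ and increase $v$ by 1, keeping $y$ fixed. This repairs $B_1$, so the new point lies in $Q_I$. Its slack coordinates outside row $D$ are at most those of $\bar\rho$, and the coordinates of row $D$ are unrestricted in $Q_I$. So (1) again gives $x^*\in conv(Q_I)$. Hence $x^*\in C_{2n-2}$. □

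**Example 1.** For $n=2$ the rows are $N^2y^i_1+Ny^i_2+v\ge\beta_i$, with

$$\beta=\big(N^2-N+\tfrac12,\ N^2-N+\tfrac32,\ N^2+\tfrac12\big),$$

and the objective is $w_1+y_2^1+w_2/N+Ny_2^2+Nw_3$. For $N=10^6$, the three two-row convex hulls and all mixed 2-step MIR inequalities of the set together close less than 0.15% of the gap. □

### 5.2. Relaxations with $2n-1$ rows

One more row gives a guarantee that depends only on $n$.

**Theorem 9.** *Let $n\ge2$ and let $\alpha$ be divisible. For all $m$, $\beta$, $c\ge0$ and $x\in C_{2n-1}$, there is a point $\hat x\in Q^{m,n}$ with $c(\hat x)\le18n\,c(x)$. Hence $C_{2n-1}$ closes at least $1/(18n)$ of the gap.*

**Proof.** Let $v,w_i,y^i_l$ denote the coordinates of $x$, and put $K=6n$. Let $c^i_l$ be the cost of $y^i_l$ for $l\ge2$, and put $G_i=\sum_{l\ge2}c^i_ly^i_l$. Call $l\ge2$ *affordable* for row $i$ if $c^i_l\le KG_i$. Define

$$W_i=Kw_i,\qquad T_{ij}=K\sum_{l>j,\ l\text{ affordable}}\alpha_ly^i_l\qquad(1\le j\le n).$$

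Note that $T_{in}=0$. To handle the bound on $v$, add an index 0 with $\beta_0=0$, $W_0=Kv$ and $T_{0j}=0$. The *arcs of level $j$* are the sets

$$E_{ij}=[\beta_i-T_{ij},\ \beta_i+W_i]+\alpha_j\mathbb Z,\qquad i=0,\dots,m.$$

*Step 1: any $2n-1$ arcs have a common point.* These arcs involve a set $I$ of at most $2n-1$ rows, so $x$ is the mean of a random point $\tilde x\in Q_I$. For $i\in I$, Markov's inequality shows that each of the events

$$\tilde w_i\le W_i,\qquad \sum_{l\ge2}c^i_l\tilde y^i_l\le KG_i,\qquad \sum_{l>j,\ l\text{ affordable}}\alpha_l\tilde y^i_l\le T_{ij}$$

fails with probability at most $1/K$. The second event forces $\tilde y^i_l=0$ for every unaffordable $l\ge2$. If all three hold, divisibility gives $\tilde v=\beta_i+\tilde w_i-\alpha\cdot\tilde y^i\in E_{ij}$. Likewise $\tilde v\notin E_{0j}$ has probability at most $1/K$. The probability that $\tilde v$ misses one of the given arcs is thus at most $3(2n-1)/K<1$.

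*Step 2: there is a number $\hat v\in[0,2W_0]$ with*

$$\hat v\in[\beta_i-2T_{ij},\ \beta_i+2W_i]+\alpha_j\mathbb Z\qquad\text{for all }i,j.\tag{12}$$

Call $E_{ij}$ *short* if $T_{ij}+W_i<\alpha_j/2$. For the other arcs, (12) holds for every real number. A component of a short arc meets at most one component of another short arc of the same level.

Fix a level $j<n$ that has short arcs, and fix a component $J$ of one of them. Every short arc of this level meets $J$ in an interval. Any three arcs have a common point by Step 1, so by periodicity these intervals meet pairwise. They therefore have a common point.

Among the components containing that point, select one with the largest left endpoint and one with the smallest right endpoint. The intersection of the two corresponding arcs is contained in every short arc of level $j$.

This selects at most $2n-2$ arcs in total. Add the arc $E_{i^*n}$, where $i^*\in\{0,\dots,m\}$ minimizes $W_i$. By Step 1, the selected arcs have a common point $v'$. It lies in a translate $[\hat v-W_{i^*},\hat v]$ of $[\beta_{i^*},\beta_{i^*}+W_{i^*}]$ by a multiple of $\alpha_n$.

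Every short arc meets this interval. Those of level less than $n$ contain $v'$, and those of level $n$ meet $E_{i^*n}$ and have period $\alpha_n$. So $\hat v$ lies at most $W_{i^*}\le W_i$ to the right of a point of each short arc $E_{ij}$, which proves (12). Finally, by (12) for $i=0$ and $j=1$, we may shift $\hat v$ by a multiple of $\alpha_1$ into $[0,2W_0]$.

*Step 3: completing each row.* Fix $i\ge1$ and put $b=\beta_i-\hat v$. Let $j$ be the least index with $b^{(j)}>2T_{ij}$, if there is one. Put $d_l=\lfloor b^{(l-1)}/\alpha_l\rfloor$ for $l\le j$ and $d_l=0$ for $l>j$. Then $d+e_j$, where $e_j$ is the $j$th unit vector, satisfies row $i$ with slack $\alpha_j-b^{(j)}$. By (12), this slack is at most $2W_i$.

If $j\ge2$, then $2T_{i,j-1}\ge b^{(j-1)}\ge b^{(j)}>2T_{ij}$, so $j$ is affordable. If $j=1$, the variable $y^i_1$ is not a slack coordinate and has no cost. In either case the extra unit $e_j$ costs at most $KG_i$.

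If there is no such $j$, then $b^{(n)}=0$. We then put $d_l=\lfloor b^{(l-1)}/\alpha_l\rfloor$ for all $l$, and $d$ satisfies row $i$ with slack 0.

In both cases,

$$\sum_{l>h}\alpha_ld_l\le2T_{ih}\le2K\sum_{l>h}\alpha_ly^i_l\qquad(1\le h<n).\tag{13}$$

Let $\lambda_l=\min_{l'\ge l}c^i_{l'}/\alpha_{l'}$ for $l\ge2$, and let $\lambda_1=0$. This sequence is nondecreasing. Multiplying (13) by $\lambda_{h+1}-\lambda_h$ and summing gives

$$\sum_{l\ge2}\lambda_l\alpha_ld_l\le2K\sum_{l\ge2}\lambda_l\alpha_ly^i_l\le2KG_i.$$

The left side is an attainable cost. Indeed, we can replace each of the $d_l$ units of size $\alpha_l$ by $\alpha_l/\alpha_{l'}$ units of size $\alpha_{l'}$, where $l'$ attains $\lambda_l$. This does not change the slack.

We obtain $\hat y^i$ of cost at most $3KG_i$, with $\hat w_i\le2Kw_i$. Since also $\hat v\le2Kv$, the resulting point satisfies $c(\hat x)\le3Kc(x)$. □

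## 6. Concluding remarks

Mixing is exact for one coefficient, but for two coefficients it has no worst-case guarantee. By Theorem 7, no family of inequalities that each use a bounded number of rows can repair this, even when its members are mixed. One round of cuts with a bounded number of MIR steps or split branches cannot repair it either. For divisible coefficients and $n\ge2$, Theorems 8 and 9 show that $2n-1$ is exactly the number of rows at which a guarantee independent of the data first appears.

We do not claim that the fraction $1/(18n)$ is best possible, and it remains open whether it can be replaced by an absolute constant. Our lower bounds do not address repeated rounds of cuts or the additional constraints present in lot-sizing models.

## Appendix

**Proof of Lemma 1.** Put $\eta_j=\gamma_j-\kappa_{j+1}\gamma_{j+1}\ge0$ for $j<\nu$, and $\eta_\nu=\gamma_\nu$. Substituting $Y_j=\kappa_j\phi_{j-1}-\phi_j$ gives $\gamma\cdot Y=\gamma_1\kappa_1-\sum_j\eta_j\phi_j$. When all $\phi_j=1$, we have $Y_j=\kappa_j-1$ and $\gamma\cdot Y=b-b^{(\nu)}$. Hence, in general,

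$$V\ge b-\gamma\cdot Y=b^{(\nu)}+\sum_{j=1}^\nu\eta_j(\phi_j-1).$$

If $\phi_1,\dots,\phi_{\nu-1}\ge1$, this implies (3). Otherwise one of these integers is at most 0. Since $\phi_j\le\kappa_j\phi_{j-1}$ and $\kappa_j\ge1$ for $j\ge2$, we then have $\phi_\nu\le0$. Now (3) follows from $V\ge0$ and $b^{(\nu)}<\gamma_\nu$. □

**Proof of Lemma 6.** Put $K=N/5$, and suppose that $x\in Q^{m,2}$ has $c(x)<K$. Let $\xi_i=y_2^i+p_i$ and $\omega_i=w_i+q_i$. Then

$$\xi_i\ge\pi_i-1,\qquad \omega_i\ge\pi_{m+1-i}-1,\qquad |\xi_i|\le(K+1)u_{i-1},\qquad|\omega_i|\le(K+1)u_{m-i}.\tag{A.1}$$

For $1\le e<m$, let $\Delta_e=y^{e+1}-y^e+(0,p_{e+1}-p_e)\in\mathbb Z^2$. By (7),

$$(\Delta_e)_2=\xi_{e+1}-\xi_e,\qquad\alpha\cdot\Delta_e=\omega_{e+1}-\omega_e+u_{m-e}.$$

By (9), every $\Delta\in\mathbb R^2$ satisfies

$$\alpha_1\det(\Delta,g_e)=(\alpha\cdot\Delta)u_e-(\Delta)_2\,u_{m-e}.$$

Taking $\Delta=g_{e+1}$ gives

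$$\alpha_1=u_{e+1}u_{m-e}-u_eu_{m-e-1}\ge(N-2)u_eu_{m-e}.$$

Taking $\Delta=\Delta_e$ and using (A.1) gives

$$\alpha_1|\det(\Delta_e,g_e)|\le(4K+5)u_eu_{m-e}.$$

Since $4K+5<N-2$, the integer $\det(\Delta_e,g_e)$ is zero. As $g_e$ is primitive, $\Delta_e=t_eg_e$ for an integer $t_e$. Thus

$$\xi_{e+1}-\xi_e=t_eu_e,\qquad\omega_e-\omega_{e+1}=(1-t_e)u_{m-e}.\tag{A.2}$$

For $j\ge1$ we have $(K+1)u_{j-1}<(N/2-2)u_{j-1}\le\lfloor u_j/2\rfloor-1$. With (A.1) and the definition of $\pi$, this yields

$$\omega_1>\omega_2,\qquad\xi_m>\xi_{m-1},$$

and, for every odd $e\le m-3$,

$$\xi_{e+2}>\xi_e,\qquad\omega_{e+1}>\omega_{e+3}.$$

By (A.2), the first two inequalities give $t_1\le0$ and $t_{m-1}\ge1$. The other two read

$$t_eu_e+t_{e+1}u_{e+1}>0,\qquad(1-t_{e+1})u_{m-e-1}+(1-t_{e+2})u_{m-e-2}>0.$$

So for odd $e\le m-3$, $t_e\le0$ implies $t_{e+1}\ge1$, which in turn implies $t_{e+2}\le0$. Starting from $t_1\le0$, we reach $t_{m-1}\le0$, a contradiction. □
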